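\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\defeq}{\stackrel{def}{=}}

\title{A Short Proof of the Quality Bounds for \\
Flip-Flop Spectrum-Revealing QR Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Feng, Xiao, and Gu on the accuracy of
Flip-Flop Spectrum-Revealing QR (Flip-Flop SRQR) factorization. Their theorem
bounds the computed singular values from below and the residual from above, and
their proof uses a block matrix estimate for each. We show that both bounds are
contained in one inequality for the residual, which follows from a single use
of the Pythagorean theorem. Neither Weyl's inequality nor the blocks of the
second triangular factor are needed, and all of the original constants are
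retained. A separate short argument lowers the constant $2$ in the two basic
bounds to $1$, which is best possible.
\end{abstract}

\section{Introduction}
Let $A \in \mathbb{R}^{m\times n}$ have singular values
$\sigma_1(A) \ge \sigma_2(A) \ge \cdots$, where $\sigma_j(A) = 0$ for
$j > \min(m,n)$. Keeping the $r$ leading terms of the singular value
decomposition (SVD) of $A$ gives the truncated SVD $A_r$. It is the benchmark
for all methods of low-rank approximation, because of the following classical
result.

\begin{theorem}\label{Thm:EYM}
(Eckart--Young--Mirsky Theorem \cite{EY,Mirsky}). For every integer $r \ge 0$,
\begin{equation*}
\min_{\operatorname{rank}(C) \le r} \|A-C\|_2 = \|A-A_r\|_2 = \sigma_{r+1}(A).
\end{equation*}
\end{theorem}

Stewart's pivoted QLP decomposition \cite{Stewart} is an inexpensive substitute
for the SVD, in which a column pivoted QR factorization is followed by an LQ
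factorization. Huckaby and Chan \cite{HC} estimated its accuracy in terms of
gaps between singular values, and Wu and Xiang \cite{WX} analyzed randomized
versions. Duersch and Gu \cite{DG} introduced a fast truncated version called
TUXV. Feng, Xiao, and Gu \cite{FXG} combined TUXV with the spectrum-revealing QR
factorization (SRQR) of Xiao, Gu, and Langou \cite{XGL}. Their main theorem says
that the resulting method, Flip-Flop SRQR, reproduces the fourth powers of the
leading singular values and of the optimal residual norm to within
$2\|R_{22}\|_2^4$, where $R_{22}$ is the trailing block of the first
factorization. No gap is assumed.

The proof in \cite{FXG} is the only earlier one that we know. For the singular
values, it forms the $2\times 2$ block Gram matrix of the second triangular
factor and removes a block row and then a block column, each time by a lemma
derived from Weyl's inequality. For the residual, it splits the leading block
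row of that factor into a truncated SVD and a remainder, compares the Gram
matrices of the pieces, and goes through the block estimate again.

In this paper we replace both arguments by one estimate. Two observations make
this possible. First, if the residual at rank $r$ is compared with the
$(r+1)$-st \emph{computed} singular value instead of the exact one, then
Theorem~\ref{Thm:EYM} turns the residual bound into the singular value bound.
Hence only a norm has to be estimated, and a norm is attained at one vector.
Second, the Pythagorean theorem at that vector bounds the residual in terms of
itself, and rearranging gives exactly the required inequality.

Section~\ref{Sec:Prelim} fixes notation and recalls SRQR.
Section~\ref{Sec:FF} describes Flip-Flop SRQR and proves the theorem, and
Section~\ref{Sec:Concl} concludes. The appendix, on which the proof does not
depend, determines the best constant.

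\section{Preliminaries and Background}\label{Sec:Prelim}
\subsection{Partial QRCP}
Fix integers $1 \le k \le l < \min(m,n)$. After $l$ steps, a QR factorization
with column pivoting (QRCP) has the form
\begin{equation}\label{Eqn:QR}
A\Pi = QR = \begin{pmatrix} Q_1 & Q_2 \end{pmatrix}
\begin{pmatrix} R_{11} & R_{12} \\ & R_{22} \end{pmatrix},
\end{equation}
with $\Pi$ a permutation, $Q$ orthogonal, and $R_{11} \in \mathbb{R}^{l\times l}$
upper triangular. We write
\begin{equation*}
\sigma_j \defeq \sigma_j(A), \qquad E \defeq Q_2^T A, \qquad
\rho \defeq \|R_{22}\|_2 = \|E\|_2 .
\end{equation*}

Let $\|X\|_{1,2}$ be the maximum Euclidean length of a column of $X$. If $X$ has
$d$ columns, then $\|X\|_2 \le \|X\|_F \le \sqrt{d}\,\|X\|_{1,2}$. By
Theorem~\ref{Thm:EYM}, singular values do not increase when a matrix is
multiplied on either side by a matrix of norm at most $1$. In particular, if $T$
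is a nonsingular $d\times d$ submatrix of $X$, then
$\sigma_d(X) \ge \sigma_d(T) > 0$, and so
\begin{equation}\label{Eqn:sub}
1/\sigma_d(X) \le \|T^{-T}\|_2 \le \sqrt{d}\,\|T^{-T}\|_{1,2}.
\end{equation}

\subsection{Spectrum-revealing QR Factorization}\label{Sec:SRQR}
Carry out one more step in \eqref{Eqn:QR}, so that the leading
$(l+1)\times(l+1)$ block $\widetilde{R}$ of $R$ is triangular. The quality of
the pivots is measured in \cite{XGL} by two numbers $g_1$ and $g_2$:
\begin{equation}\label{Eqn:g}
\widetilde{R} = \begin{pmatrix} R_{11} & a \\ & \alpha \end{pmatrix}, \qquad
g_1 \defeq \frac{\|R_{22}\|_{1,2}}{|\alpha|}, \qquad
g_2 \defeq |\alpha|\,\|\widetilde{R}^{-T}\|_{1,2}.
\end{equation}
As in \cite{XGL,FXG}, these definitions presuppose that $\widetilde{R}$ is
nonsingular. Given tolerances $0<\varepsilon<1$ and $g>1$, the SRQR algorithm
exchanges columns, in the spirit of Gu and Eisenstat \cite{GE}, in order to
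achieve
\begin{equation}\label{Eqn:SRQR}
g_1 \le \sqrt{\frac{1+\varepsilon}{1-\varepsilon}}
\qquad\mbox{and}\qquad g_2 \le g .
\end{equation}
The second inequality is its stopping criterion. The first comes from its pivot
rule, which selects the column of $R_{22}$ with the largest estimated squared
length: when the estimates have relative error at most $\varepsilon$, this gives
$(1-\varepsilon)\|R_{22}\|_{1,2}^2 \le (1+\varepsilon)\alpha^2$.

The algorithm estimates both the column lengths and $g_2$ by random sampling, so
\eqref{Eqn:SRQR} describes a successful run; see \cite[Section IV]{XGL}. Like
\cite{FXG}, we take \eqref{Eqn:SRQR} as the specification of the SRQR output.
Every inequality proved below is deterministic and holds for any $\Pi$, with the
values of $g_1$ and $g_2$ that this $\Pi$ produces.

\section{Flip-Flop SRQR Factorization}\label{Sec:FF}
\subsection{Flip-Flop SRQR as a Projection}
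The method of \cite{FXG} has three steps.
\begin{enumerate}
\item Compute \eqref{Eqn:QR} by SRQR.
\item Compute the orthonormal factor $\widehat{Q}_1 \in \mathbb{R}^{n\times l}$
in a QR factorization of $\begin{pmatrix} R_{11} & R_{12}\end{pmatrix}^T$.
\item Compute an SVD $A\Pi\widehat{Q}_1 = \sum_{i=1}^{l} s_i u_i \widetilde{v}_i^T$
with $s_1 \ge \cdots \ge s_l$, set $v_i = \Pi\widehat{Q}_1\widetilde{v}_i$, and
return $U_k$, $\Sigma_k$, $V_k$.
\end{enumerate}
Here $U_r = (u_1,\dots,u_r)$, $\Sigma_r = \mbox{Diag}(s_1,\dots,s_r)$, and
$V_r = (v_1,\dots,v_r)$. We set $s_{l+1} = 0$, and products of empty matrices
($r=0$) are zero.

Let $P \defeq V_lV_l^T$, the orthogonal projector onto the range of
$\Pi\widehat{Q}_1$. Step 3 gives $Av_i = s_iu_i$, and therefore
\begin{equation}\label{Eqn:proj}
U_r\Sigma_rV_r^T = AV_rV_r^T \quad (0 \le r \le l), \qquad
s_j = \sigma_j(AP) \le \sigma_j \quad (1 \le j \le l+1).
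\end{equation}
By Step 2, the range of $P$ contains the rows of
$Q_1^TA = \begin{pmatrix} R_{11} & R_{12}\end{pmatrix}\Pi^T$. Since
$A^TA = (Q_1^TA)^T(Q_1^TA) + E^TE$, we obtain
\begin{equation}\label{Eqn:key}
Q_1^TAP = Q_1^TA \qquad\mbox{and}\qquad (I-P)A^TA = (I-P)E^TE .
\end{equation}

\subsection{Quality Analysis of Flip-Flop SRQR}
The singular value bound and the residual bound are both part of the following
chain.

\begin{lemma}\label{Lem:chain}
For $0 \le r \le l$, the residual norm $e_r \defeq \|A - U_r\Sigma_rV_r^T\|_2$
satisfies
\begin{equation}\label{Eqn:chain}
\sigma_{r+1}^4 \;\le\; e_r^4 \;\le\; s_{r+1}^4 + 2\rho^4
\;\le\; \sigma_{r+1}^4 + 2\rho^4 .
\end{equation}
\end{lemma}

\begin{proof}
The outer inequalities are Theorem~\ref{Thm:EYM} and \eqref{Eqn:proj}. For the
middle one, let $F = A - U_r\Sigma_rV_r^T = A(I - V_rV_r^T)$. Then
$FP = \sum_{i>r} s_iu_iv_i^T$ has norm $s_{r+1}$. Also $F(I-P) = A(I-P)$, so by
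\eqref{Eqn:key} the matrix $(I-P)F^TF = (I-P)E^TE(I-V_rV_r^T)$ has norm at most
$\rho^2$. Take a unit vector $x$ with $F^TFx = e_r^2x$. By the Pythagorean
theorem,
\begin{equation*}
e_r^4 = \|PF^TFx\|_2^2 + \|(I-P)F^TFx\|_2^2
\le s_{r+1}^2e_r^2 + \rho^4
\le \tfrac12 s_{r+1}^4 + \tfrac12 e_r^4 + \rho^4 .
\end{equation*}
Subtract $\frac12 e_r^4$ and multiply by $2$.
\end{proof}

The theorem also involves the two quantities
\begin{equation}\label{Eqn:tau}
\tau \defeq g_1g_2\,\frac{\|R_{22}\|_2}{\|R_{22}\|_{1,2}}\,
\frac{\|\widetilde{R}^{-T}\|_{1,2}^{-1}}{\sigma_{l+1}(A)},
\qquad
\widehat{\tau} \defeq g_1g_2\,\frac{\|R_{22}\|_2}{\|R_{22}\|_{1,2}}\,
\frac{\|R_{11}^{-T}\|_{1,2}^{-1}}{\sigma_k(\Sigma_k)},
\end{equation}
which we define exactly as in \cite{FXG}.

\begin{theorem}\label{Thm:main}
(Feng, Xiao, and Gu \cite[Theorem 3.1]{FXG}). For $1 \le j \le k$, the output of
Flip-Flop SRQR satisfies
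\begin{align}
\sigma_j(\Sigma_k) &\ge
\frac{\sigma_j(A)}{\sqrt[4]{1 + 2\|R_{22}\|_2^4/\sigma_j^4(\Sigma_k)}},
\label{Eqn:sv1}\\
\|A - U_k\Sigma_kV_k^T\|_2 &\le \sigma_{k+1}(A)
\sqrt[4]{1 + 2\left(\frac{\|R_{22}\|_2}{\sigma_{k+1}(A)}\right)^4},
\label{Eqn:res1}\\
\sigma_j(\Sigma_k) &\ge
\frac{\sigma_j(A)}{\sqrt[4]{1 + \min\left(2\widehat{\tau}^4,\;
\tau^4\left(2+4\widehat{\tau}^4\right)
\left(\frac{\sigma_{l+1}(A)}{\sigma_j(A)}\right)^4\right)}},
\label{Eqn:sv2}\\
\|A - U_k\Sigma_kV_k^T\|_2 &\le \sigma_{k+1}(A)
\sqrt[4]{1 + 2\tau^4\left(\frac{\sigma_{l+1}(A)}{\sigma_{k+1}(A)}\right)^4}.
\label{Eqn:res2}
\end{align}
Moreover,
\begin{equation}\label{Eqn:taubound}
\tau \le g_1g_2\sqrt{(l+1)(n-l)} \qquad\mbox{and}\qquad
\widehat{\tau} \le g_1g_2\sqrt{l(n-l)},
\end{equation}
where $g_1$ and $g_2$ are controlled by the SRQR conditions \eqref{Eqn:SRQR}.
\end{theorem}

\begin{proof}
We first deal with the constants, following \cite[Section IV-C]{XGL} and
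\cite{FXG}. Put $\omega = \|\widetilde{R}^{-T}\|_{1,2}$ and
$\omega_1 = \|R_{11}^{-T}\|_{1,2}$. Then $\omega_1 \le \omega$, because
$R_{11}^{-T}$ is a block of $\widetilde{R}^{-T}$. As
$g_1g_2 = \omega\|R_{22}\|_{1,2}$, we have
\begin{equation}\label{Eqn:cancel}
\tau = \frac{\rho}{\sigma_{l+1}}, \qquad
\widehat{\tau} = \frac{\rho\,\omega}{s_k\,\omega_1} \ge \frac{\rho}{s_k}, \qquad
\rho\,\omega \le g_1g_2\sqrt{n-l}.
\end{equation}
Now $\widetilde{R}$ is a submatrix of $Q^TA\Pi$, and by \eqref{Eqn:key} $R_{11}$
is a submatrix of $Q^TAP\Pi$. So $\sigma_{l+1}$ and $s_l$ are positive, and
\eqref{Eqn:sub} gives $1/\sigma_{l+1} \le \sqrt{l+1}\,\omega$ and
$1/s_k \le 1/s_l \le \sqrt{l}\,\omega_1$. With \eqref{Eqn:cancel} this proves
\eqref{Eqn:taubound}.

Lemma~\ref{Lem:chain} with $r = j-1$ and with $r = k$ gives
\begin{equation}\label{Eqn:basic}
\sigma_j^4 \le s_j^4 + 2\rho^4 \qquad\mbox{and}\qquad
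e_k^4 \le \sigma_{k+1}^4 + 2\rho^4 .
\end{equation}
These are \eqref{Eqn:sv1} and \eqref{Eqn:res1}, and \eqref{Eqn:res2} is
\eqref{Eqn:res1} with $\rho = \tau\sigma_{l+1}$. Finally, let
$t = (\sigma_j/s_j)^4$. By \eqref{Eqn:basic} and \eqref{Eqn:cancel},
$t \le 1 + 2(\rho/s_j)^4 \le 1 + 2\widehat{\tau}^4$, and hence also
\begin{equation*}
t \le 1 + 2\left(\frac{\rho}{s_j}\right)^4
= 1 + 2t\left(\frac{\rho}{\sigma_j}\right)^4
\le 1 + \left(2 + 4\widehat{\tau}^4\right)\tau^4
\left(\frac{\sigma_{l+1}}{\sigma_j}\right)^4 .
\end{equation*}
The two bounds on $t$ together are \eqref{Eqn:sv2}.
\end{proof}

Lemma~\ref{Lem:chain} inverts no matrix. Thus \eqref{Eqn:basic} remains valid
when $\widetilde{R}$ is singular, and when $l = \min(m,n)$, in which case
$\rho = 0$.

The idea of splitting a Gram matrix along the computed subspace is already in
\cite{FXG}, and the gain from passing to $A^TA$ is the familiar principle behind
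subspace iteration \cite{HMT,Gu}. What shortens the proof is to split only once,
at one vector, to absorb the term $s_{r+1}^2e_r^2$, and to obtain the singular
value bounds from the residuals at the lower ranks $0,\dots,k-1$.

\section{Conclusions}\label{Sec:Concl}
We have derived the quality bounds for Flip-Flop SRQR, with their original
constants, from the single chain \eqref{Eqn:chain}. Its proof needs only the
Pythagorean theorem and the Eckart--Young--Mirsky theorem. It makes no use of
pivoting or triangularity, so it applies equally when $Q_1$ is any matrix with
$l$ orthonormal columns and $\rho = \|A - Q_1Q_1^TA\|_2$. The role of SRQR is to
make $\rho$ small.

\section{Appendix}
\subsection{The Best Constant}
A slightly longer argument, again at a single vector, removes the factor $2$.

\begin{lemma}\label{Lem:sharp}
For $0 \le r \le l$ we have $e_r^4 \le s_{r+1}^4 + \rho^4$.
\end{lemma}

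\begin{proof}
We may assume $e_r > 0$. Since $e_r = \|A(I - V_rV_r^T)\|_2$, there is a unit
vector $x$ orthogonal to $v_1,\dots,v_r$ with $\|Ax\|_2 = e_r$. Put $y = Px$ and
$c = \|y\|_2^2 = x^Ty$. Then $y$ lies in the span of $v_{r+1},\dots,v_l$, so
$\|Ay\|_2^2 \le s_{r+1}^2c$.

The symmetric matrix $D = xx^T - yy^T$ has $\|D\|_F^2 = 1 - c^2$. It is negative
semidefinite on the hyperplane $x^\perp$, so it has at most one positive
eigenvalue. Hence $\sqrt{1-c^2}\,zz^T - D$ is positive semidefinite for some unit
vector $z$. By \eqref{Eqn:key}, $Q_1^TAx = Q_1^TAy$, and therefore
\begin{equation*}
\|Ax\|_2^2 - \|Ay\|_2^2 = \|Ex\|_2^2 - \|Ey\|_2^2
= \operatorname{tr}\left(EDE^T\right) \le \sqrt{1-c^2}\,\|Ez\|_2^2 .
\end{equation*}
The Cauchy--Schwarz inequality now gives
\begin{equation*}
e_r^2 \le s_{r+1}^2c + \rho^2\sqrt{1-c^2} \le \sqrt{s_{r+1}^4 + \rho^4}.
\qedhere
\end{equation*}
\end{proof}

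If Lemma~\ref{Lem:sharp} is used as the middle inequality of \eqref{Eqn:chain},
the proof of Theorem~\ref{Thm:main} yields \eqref{Eqn:sv1}--\eqref{Eqn:res2}
with $2 + 4\widehat{\tau}^4$ replaced by $1 + \widehat{\tau}^4$ and every other
coefficient $2$ replaced by $1$.

No absolute constant below $1$ is possible in \eqref{Eqn:sv1} or
\eqref{Eqn:res1}. To see this, take $k = l = 1$, $Q = I$, $\Pi = I$, and
\begin{equation*}
A = R = \begin{pmatrix} 1 & 0 & \cdots & 0 \\ 0 & 1 & \cdots & 1 \end{pmatrix}
\in \mathbb{R}^{2\times(N+1)} .
\end{equation*}
Here $g_1 = g_2 = 1$, so \eqref{Eqn:SRQR} holds for all tolerances. We have
$s_1 = \sigma_2 = 1$ and $\sigma_1 = e_1 = \rho = \sqrt{N}$. Consequently
\begin{equation*}
\sigma_1^4 - s_1^4 = e_1^4 - \sigma_2^4 = \left(1 - N^{-2}\right)\rho^4 ,
\end{equation*}
and $N$ can be arbitrarily large.

\begin{thebibliography}{99}

\bibitem{DG}
J.~A. Duersch and M.~Gu,
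\emph{Randomized QR with column pivoting},
SIAM J. Sci. Comput., 39 (2017), pp.~C263--C291.

\bibitem{EY}
C.~Eckart and G.~Young,
\emph{The approximation of one matrix by another of lower rank},
Psychometrika, 1 (1936), pp.~211--218.

\bibitem{FXG}
Y.~Feng, J.~Xiao, and M.~Gu,
\emph{Low-rank matrix approximations with flip-flop spectrum-revealing QR
factorization}, arXiv:1803.01982, 2018. Published as
\emph{Flip-flop spectrum-revealing QR factorization and its applications to
singular value decomposition}, Electron. Trans. Numer. Anal., 51 (2019),
pp.~469--494. Our citations refer to the arXiv version.

\bibitem{Gu}
M.~Gu,
\emph{Subspace iteration randomization and singular value problems},
SIAM J. Sci. Comput., 37 (2015), pp.~A1139--A1173.

\bibitem{GE}
M.~Gu and S.~C. Eisenstat,
\emph{Efficient algorithms for computing a strong rank-revealing QR
factorization}, SIAM J. Sci. Comput., 17 (1996), pp.~848--869.

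\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp,
\emph{Finding structure with randomness: Probabilistic algorithms for
constructing approximate matrix decompositions},
SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{HC}
D.~A. Huckaby and T.~F. Chan,
\emph{On the convergence of Stewart's QLP algorithm for approximating the SVD},
Numer. Algorithms, 32 (2003), pp.~287--316.

\bibitem{Mirsky}
L.~Mirsky,
\emph{Symmetric gauge functions and unitarily invariant norms},
Quart. J. Math., 11 (1960), pp.~50--59.

\bibitem{Stewart}
G.~W. Stewart,
\emph{The QLP approximation to the singular value decomposition},
SIAM J. Sci. Comput., 20 (1999), pp.~1336--1348.

\bibitem{WX}
N.~Wu and H.~Xiang,
\emph{Randomized QLP algorithm and error analysis}, arXiv:1811.09334, 2018.

\bibitem{XGL}
J.~Xiao, M.~Gu, and J.~Langou,
\emph{Fast parallel randomized QR with column pivoting algorithms for reliable
low-rank matrix approximations}, in Proc. 24th IEEE International Conference on
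High Performance Computing (HiPC), 2017. arXiv:1804.05138.

\end{thebibliography}
\end{document}
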